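# The First-Order Cost of Function Preservation in Residual Blocks: Sharp Thresholds for Tangent Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a residual block can be active at first order while the block outputs exactly zero? First-order tests of depth saturation project the activation gradient onto the tangent space of an inserted block, so their verdict depends on which function-preserving initialization is used. We optimize over all such initializations. For hidden dimension $N$ and width $r$, the usual zero output projection gives a tangent space that is complete on at most $r$ samples. We prove that this is optimal for tanh blocks, and for GELU, SiLU, GEGLU and SwiGLU blocks with $r\le N$. For wider blocks with $r$ proportional to $N$, we determine the optimum up to $o(N)$. For GELU and SiLU it is $3N-2\sqrt{N(2N-r)}$ up to $r=2N$, and $r+N$ beyond. For GEGLU and SwiGLU it jumps to $3r-N$. We also determine the largest tangent dimension. Function preservation forces an ungated block to give up a constant fraction of its parameter directions, whereas a gated block need give up only a $\Theta(r^{-1/2})$ fraction.

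## 1 Introduction

A residual block that outputs zero can be inserted into a trained network without changing its predictions. Liu et al. (2026) use such insertions to decide whether a network is deep enough. They prove that an insertion helps at first order exactly when the activation gradient has a nonzero projection onto the tangent space of the new block. If that tangent space is *complete* on the sample, the projection can be omitted, and the raw gradient is an exact certificate. For a block with zero output projection, completeness requires at least one neuron per sample.

The zero projection is only one way to output zero, since neurons can also cancel one another. Liu et al. allow any such initialization, which we call an *origin*, but take it as given. We ask which origin is best, and how large a tangent space is compatible with zero output.

The answer depends on the activation. GELU and SiLU satisfy $\sigma(t)-\sigma(-t)=t$. Two neurons with opposite gates can therefore cancel their non-polynomial parts while their derivatives remain distinct. The remainder is linear in an ungated block and quadratic in a gated block. Linear remainders add at most $N^2$ tangent directions. Quadratic remainders add far more, and they can be canceled against each other at little cost.

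We make two contributions. First, we determine the largest sample on which any origin is complete. Second, we determine the largest tangent dimension of any origin. The upper bounds range over all origins. The constructions are explicit and do not depend on the data.

## 2 Related Work

Function-preserving growth goes back to Net2Net (Chen et al. 2016). Later methods set incoming weights to zero (Evci et al. 2022) or use replicated units whose outputs cancel (Wang et al. 2024). Subtracting two identical networks is standard in kernel analyses (Chizat et al. 2019). Zeroing one matrix leaves at most $Nr$ tangent directions, and subtracting two copies leaves at most half of the parameter count. Our pairs of opposite neurons come from the "looks linear" initialization of Balduzzi et al. (2017).

The ways in which neurons can cancel are known for tanh (Sussmann 1992) and for even-plus-linear activations (Martinelli et al. 2024; Theiss et al. 2026). Fukumizu (1996) links such redundancy to singular Fisher information. Mijoski and Karbevski (2026) use the even-plus-linear splitting to study the absorption of skip connections. Our Lemma 1 and the cancellation relations (2) belong to this literature, and we reprove them for completeness. Our contribution is the optimization of the tangent space over all cancellation patterns.

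Madden and Thrampoulidis (2024) compute the Jacobian rank of scalar-output networks at generic input weights. Dugan et al. (2025) build gated memories from one subnetwork per output coordinate, a layout that our constructions generalize. Neither work optimizes over weights constrained to output zero.

The closest works are Liu et al. (2026), who give the completeness criterion for the zero projection, and Lok (2026), who shows that growth through zero scalar gates adds at most one tangent direction per gate. Each of these results concerns one prescribed kind of origin.

## 3 Problem Setup, Assumptions, and Notation

### 3.1 Problem Setup

The inserted layer is $z\mapsto z+h_\theta(z)$ on $\mathbb R^N$. *Plain* and *gated* blocks of width $r$ are, respectively,

$$
h_\theta(z)=\sum_{j=1}^r v_j\,\sigma(u_j^\top z),
\qquad
h_\theta(z)=\sum_{j=1}^r v_j\,\sigma(u_j^\top z)\,(w_j^\top z).
$$

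All weights $u_j,v_j,w_j\in\mathbb R^N$ are trainable. We call $u_j^\top z$ the *gate* of neuron $j$ and $w_j^\top z$ its *value*. In both cases $h_\theta=V\psi$, with $V=[v_1,\dots,v_r]$ and scalar features $\psi_1,\dots,\psi_r$.

An *origin* is a parameter $\theta$ with $h_\theta\equiv0$. It is *standard* if $V=0$. Its tangent space $\mathcal T_\theta$ is the span of the maps $z\mapsto\partial h_\theta(z)/\partial\theta_i$.

Consider a sample with hidden states $z_1,\dots,z_M$ and activation gradients $q=(q_1,\dots,q_M)$. Let $\Pi$ be the orthogonal projector onto $\{(f(z_i))_i:f\in\mathcal T_\theta\}$. The growth value and the raw score are

$$
\mathcal V_S=M^{-1/2}\|\Pi q\|_2,\qquad \mathrm{AG}=M^{-1/2}\|q\|_2 .
$$

By Theorem 1 of Liu et al. (2026), for differentiable sample losses, all sufficiently small gradient steps from $\theta$ strictly lower the empirical loss if and only if $\mathcal V_S>0$. The origin is *complete* on the sample if $\Pi$ is the identity.

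### 3.2 Assumptions

**Assumption 1 (Block types).** A *tanh block* is plain with $\sigma=\tanh$. A *rectifier block* is plain with $\sigma$ equal to GELU or SiLU. A *gated block* uses GELU or SiLU, giving GEGLU or SwiGLU (Shazeer 2020).

For GELU and SiLU we write

$$
\sigma(t)=t/2+\phi(t).
$$

Here $\phi$ is even, real analytic and not a polynomial, with $\phi(0)=\phi'(0)=0$. Moreover $\sigma'$ has a real zero, because $\sigma$ attains a minimum. For tanh we put $\phi=\tanh$. Blocks are bias-free until Appendix D.

### 3.3 Notation

Let $\Psi_\theta$ be the span of the features. The symbol $\ell$ ranges over linear forms, and $e_i$ is a coordinate vector.

A finite-dimensional space of analytic maps into $\mathbb R^k$ *interpolates $M$ points* if evaluation at some $M$ points is onto $(\mathbb R^k)^M$. Evaluation is then onto at almost every $M$-tuple, since a nonzero analytic minor vanishes only on a null set.

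Let $M(\theta)$ be the largest number of points that $\mathcal T_\theta$ interpolates, and let $D(\theta)=\dim\mathcal T_\theta$. Thus $NM(\theta)\le D(\theta)$. Define

$$
M^*(N,r)=\max_{h_\theta\equiv0}M(\theta),\qquad
D^*(N,r)=\max_{h_\theta\equiv0}D(\theta).
$$

A standard origin has $\mathcal T_\theta=\mathbb R^N\otimes\Psi_\theta$. Hence it has $M(\theta)\le r$ and $D(\theta)\le Nr$, with equality for generic input weights by Lemma 1.

## 4 Optimal Function-Preserving Origins

### 4.1 Main Theorem: The Completeness Threshold

**Theorem 1 (Largest complete sample).** For tanh blocks, $M^*(N,r)=r$. For rectifier and gated blocks, respectively, define

$$
\gamma(\rho)=
\begin{cases}
\rho,&\rho\le1,\\
3-2\sqrt{2-\rho},&1\le\rho\le2,\\
\rho+1,&\rho\ge2,
\end{cases}
\qquad\qquad
\gamma(\rho)=
\begin{cases}
\rho,&\rho\le1,\\
3\rho-1,&\rho>1.
\end{cases}
$$

1. For all $N$ and $r$, we have $r\le M^*(N,r)\le N\gamma(r/N)$.
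2. If $N\to\infty$ and $r/N\to\rho\in(0,\infty)$, then $M^*(N,r)/N\to\gamma(\rho)$, provided $\rho\ne1$ in the gated case.
3. For gated blocks, $M^*(N,N)=N$ while $M^*(N,N+1)\ge2N$.

To exceed $r$ samples, input-weight derivatives must reach every output direction. This forces $\operatorname{rank}V=N$, and the identity $V\psi\equiv0$ then costs $N^2$ tangent directions. For gated blocks with $\rho>1$, this is asymptotically the only loss.

Rectifier blocks face a further trade-off when $1<\rho<2$. Opposite pairs supply new features, but they use two neurons per output direction and leave fewer neurons for the other directions. Balancing these effects produces the square root.

### 4.2 The Cost of Function Preservation

On large samples no origin is complete, and the relevant quantity is the tangent dimension.

**Theorem 2 (Largest tangent dimension).** Let $r\ge4$.

1. For tanh blocks, $D^*=Nr$.
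2. For rectifier blocks,
$$
0\le Nr+N\min\{N,\lfloor r/2\rfloor\}-D^*<N,
$$
and $D^*=Nr+N^2$ when $r\ge2N+2$.
3. For gated blocks,
$$
N\left(\sqrt{2r}-\tfrac32\right)\le 3Nr-D^*\le16(N+r)\sqrt r .
$$

A tanh block therefore loses half of its $2Nr$ parameter directions, and a rectifier block loses at least a quarter. An optimally initialized gated block with $r=O(N)$ loses only $\Theta(N\sqrt r)$ of its $3Nr$ directions.

### 4.3 Saturation in Common Architectures

**Corollary 1 (Dependence of saturation on the origin).**

1. If $M\le M^*$, one data-independent origin has $\mathcal V_S=\mathrm{AG}$ for almost every sample and every $q$. If $M>M^*$, every origin and every sample admit a signal $q\ne0$ with $\mathcal V_S=0$.
2. If $r<M\le M^*$, a standard origin reports saturation on a space of signals of dimension at least $N(M-r)$. For almost every sample, each nonzero signal in that space is improvable from the origin in item 1.
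3. If $M\ge D(\theta)$ and $q$ is standard Gaussian, then $\mathbb E_q\mathcal V_S^2=D(\theta)/M$ for almost every sample.

*Proof.* Items 1 and 2 follow from the definition of $M^*$ and the bound $D(\theta)\le Nr$ for standard origins. For item 3, $\mathbb E\|\Pi q\|_2^2=\operatorname{rank}\Pi$. Adding a suitable point lowers the dimension of the evaluation kernel whenever that kernel is nonzero. Hence the rank is $D(\theta)$ for some sample, and so for almost every sample. ∎

The table compares three blocks with $8N^2$ weights.

| Block | Width $r$ | Standard $M(\theta)$ | Optimal $M^*$ | $D^*/(8N^2)$ |
|---|---|---|---|---|
| tanh | $4N$ | $4N$ | $4N$ | $1/2$ |
| GELU, SiLU | $4N$ | $4N$ | $5N$ | $5/8$ |
| GEGLU, SwiGLU | $8N/3$ | $8N/3$ | $(7-o(1))N$ | $1-o(1)$ |

The gated block ranks last at a standard origin and first at an optimal one. The last two columns may be attained by different origins. The exact value $5N$ is verified in Appendix B.2.

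The results are unchanged if the block is preceded by RMSNorm with a positive stability constant and fixed nonzero gains, because that map is an analytic diffeomorphism onto an open set. For token-wise blocks, each token counts as one sample point.

## 5 Conclusion

First-order depth saturation depends on the origin as well as on the architecture. The zero projection is optimal for tanh. For a SwiGLU block of the usual shape, a better origin asymptotically multiplies the largest complete sample by $21/8$, or the tangent dimension by $3$.

These results concern ranks, which govern the projected criterion. They give no bounds on conditioning or training speed. ReLU, convolutional and attention blocks are not treated.

## A Preliminary Identities

**Lemma 1 (Independence).** Let $u_1,\dots,u_n$ be nonzero and distinct up to sign. Let $p_c$ and $\tilde p_c$ be homogeneous polynomials of degrees $\delta$ and $\delta+1$. If

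$$
\sum_c\big[p_c(z)\phi(u_c^\top z)+\tilde p_c(z)\phi'(u_c^\top z)\big]
$$

is a polynomial, then every $p_c$ and $\tilde p_c$ is zero.

*Proof.* Fix $\zeta$ such that the numbers $t_c=u_c^\top\zeta$ have distinct nonzero absolute values. Write $\phi(t)=\sum_i a_it^i$ near zero. On the line $z=s\zeta$, the coefficient of $s^{i+\delta}$ is

$$
a_i\sum_c\big(p_c(\zeta)+i\,\tilde p_c(\zeta)/t_c\big)t_c^i .
$$

This coefficient vanishes for all large $i$, and $a_i\ne0$ infinitely often. If some $(p_c(\zeta),\tilde p_c(\zeta))$ were nonzero, the nonzero term with the largest $|t_c|$ would dominate the sum, a contradiction. Such points $\zeta$ are dense. ∎

A *pair* consists of two neurons with weights $(u,v)$ and $(-u,-v)$, sharing the same $w$ in the gated case.

**Lemma 2 (Pairs).** Put $s=u^\top z$ and $t=w^\top z$. A rectifier pair outputs $vs$, and its derivatives span

$$
\mathbb R^Ns,\qquad \mathbb R^N\phi(s),\qquad v\ell,\qquad v\phi'(s)\ell .
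$$

A gated pair outputs $vst$, and its derivatives span

$$
\mathbb R^Nst,\qquad \mathbb R^N\phi(s)t,\qquad vs\ell,\qquad v\phi(s)\ell,\qquad vt\ell,\qquad v\phi'(s)t\ell .
$$

*Proof.* Differentiate the two neurons separately. Then take sums and differences, using $\sigma(\pm s)=\pm s/2+\phi(s)$ and $\sigma'(\pm s)=1/2\pm\phi'(s)$. ∎

**Lemma 3 (Plain origins).** Every tanh origin has $D(\theta)\le Nr$. Every rectifier origin has $D(\theta)\le Nr+N\min\{N,\lfloor r/2\rfloor\}$. If $r<2N$, every rectifier origin also satisfies

$$
M(\theta)\le3N-2\sqrt{N(2N-r)}. \tag{1}
$$

*Proof.* Group the neurons with $u_j\ne0$ by the value of $u_j$. Let $G$ be the number of groups, and let $\bar v_u$ be the sum of the output weights in group $u$. Suppose there are $C$ *couples* of groups with weights $\pm\bar u_1,\dots,\pm\bar u_C$, and put $\bar v_c=\bar v_{\bar u_c}$. For tanh, the change $(u_j,v_j)\mapsto(-u_j,-v_j)$ preserves $h_\theta$ and $\mathcal T_\theta$, so we may assume $C=0$.

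Apply Lemma 1 to each coordinate of $h_\theta\equiv0$. This gives

$$
\bar v_u=0\ \text{ outside couples},\qquad
\bar v_{-\bar u_c}=-\bar v_c,\qquad
\sum_{c=1}^C\bar v_c\bar u_c^\top=0. \tag{2}
$$

Let $a=\operatorname{rank}\{\bar v_c\}$ and $a'=\operatorname{rank}\{\bar u_c\}$. Sylvester's rank inequality gives $a+a'\le C\le G/2$.

The space $\Psi_\theta$ is spanned by the $G-2C$ uncoupled features, the $C$ functions $\phi(\bar u_c^\top z)$, and the forms $\bar u_c^\top z$. Hence

$$
\dim\Psi_\theta\le G-C+a'\le G-a .
$$

Among the input-weight derivatives, replace those of one neuron in each group by the group sums $\bar v_u\sigma'(u^\top z)\ell$. This preserves their span. The other $r-G$ neurons contribute at most $N(r-G)$ dimensions. By (2), the group sums span the maps $\bar v_c\phi'(\bar u_c^\top z)\ell$ and $\bar v_c\ell$.

Let $\mathcal L$ be the span of the linear maps $\mathbb R^N\bar u_c^\top z$ and $\bar v_c\ell$. Then

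$$
D(\theta)\le N(G-C)+N(r-G)+NC+\dim\mathcal L=Nr+\dim\mathcal L .
$$

Since $\dim\mathcal L\le\min\{N^2,N(a+a')\}$, both dimension bounds follow.

Now let $r<2N$, so that $a<N$. Project the outputs onto the orthogonal complement of the $\bar v_c$, which has dimension $N-a$. This removes every group sum. The projected tangent space still interpolates $M(\theta)$ points, so

$$
M(\theta)\le G-a+\frac{N(r-G)}{N-a}. \tag{3}
$$

The right side is nonincreasing in $G$, and $G\ge2a$. Substituting $G=2a$ gives

$$
M(\theta)\le3N-(N-a)-\frac{N(2N-r)}{N-a}.
$$

The arithmetic–geometric mean inequality yields (1). ∎

**Lemma 4 (Gated origins).** At a gated origin, let $a=\operatorname{rank}V$, $a'=\dim\operatorname{span}\{u_j,w_j:j\le r\}$ and $\kappa=a+a'$. Then

$$
D(\theta)\le3Nr-N\kappa,\qquad
D(\theta)\le2Nr+N\kappa(\kappa+1)/2 .
$$

*Proof.* Applying a common matrix to all $v_j$ preserves $h_\theta\equiv0$. So does applying a common matrix to all $u_j$ and $w_j$. Differentiating these two actions gives null spaces of dimensions $Na$ and $Na'$ in disjoint sets of parameters. This proves the first bound.

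For the second, split each derivative according to $\sigma(t)=t/2+\phi(t)$. The quadratic parts lie in the span of $\mathbb R^N(u_j^\top z)(w_j^\top z)$, $v_j(u_j^\top z)\ell$ and $v_j(w_j^\top z)\ell$. This span has dimension at most

$$
Na'(a'+1)/2+Naa'\le N\kappa(\kappa+1)/2 .
$$

Neurons with $u_j=0$ have no other part. Consider a class of $k$ neurons with $u_j=\pm u\ne0$. Lemma 1 gives $\sum v_jw_j^\top=0$ within the class, so $\operatorname{rank}\{v_j\}+\operatorname{rank}\{w_j\}\le k$ there. The parts $\mathbb R^N\phi(u^\top z)w_j^\top z$ and $v_j\phi(u^\top z)\ell$ therefore span at most $Nk$ dimensions. The gate derivatives add at most $Nk$. Summing over classes gives at most $2Nr$. ∎

## B Proof of the Completeness Theorem

### B.1 Upper Bounds

Standard origins give $M^*\ge r$. Lemma 3 then gives $M^*=r$ for tanh.

If $\operatorname{rank}V<N$, choose a nonzero $\zeta$ orthogonal to every $v_j$. Then $\zeta^\top\mathcal T_\theta=\Psi_\theta$, so $M(\theta)\le r$. This covers all origins with $r<N$. For rectifier blocks with $r\ge N$, use (1) when $r<2N$, and $M(\theta)\le D(\theta)/N\le r+N$ otherwise.

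For gated origins with $\operatorname{rank}V=N$, Lemma 4 gives $M(\theta)\le3r-N$. If also $r=N$, then $V$ is invertible and $\psi\equiv0$. Each neuron then has $u_j=0$ or $w_j=0$, so at most one of its three weight vectors has a nonzero derivative. Hence $D(\theta)\le Nr$. This proves item 1.

### B.2 Two Exact Constructions

For item 3, take $N+1$ gated neurons with $u_j=w_j=e_1$ and output weights $e_1,\dots,e_N,-\sum_ie_i$. The output is zero, and the tangent space contains

$$
\mathbb R^N\otimes\operatorname{span}\{\sigma(z_1)\ell,\ \sigma'(z_1)z_1\ell\}.
$$

The scalar factor has dimension $2N$ by Lemma 1. A scalar function space interpolates as many points as its dimension, so item 3 follows.

For a rectifier block with $r=4N$, give output coordinate $i$ two pairs. Their gates are $(2i-1)z_1$ and $2iz_1$, and their output weights are $e_i/(2i-1)$ and $-e_i/(2i)$. The output is zero. By Lemma 2, the tangent space contains $e_i$ times each of the following:

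- the functions $\phi(\alpha z_1)$ for $\alpha=1,\dots,2N$;
- all linear forms;
- the functions $\phi'(\alpha z_1)\ell$ for $\alpha\in\{2i-1,2i\}$.

These span $5N$ dimensions by Lemma 1. Almost every sample of size $5N$ works for all $i$ at once, so $M^*(N,4N)=5N$.

### B.3 Assembling Blocks from Cells

For item 2, only the lower bound for $\rho>1$ remains. Adding zero neurons shows that $M^*$ is nondecreasing in $r$, and $\gamma$ is continuous on $(1,\infty)$. It therefore suffices to treat a dense set of values $\rho$, with width $\rho N+o(N)$. Implied constants below depend on $\rho$.

Split the input as $z=(x,y)$, where $y\in\mathbb R^{N'}$ and $N'=N-O(\sqrt N)$. All gates and values will depend only on $x$.

A *cell* is a set of neurons that write to one group of output coordinates. The groups are disjoint and cover all coordinates. If rounding produces more than $N$ coordinates, we delete the surplus coordinates and keep the neurons. This preserves the features and all interpolation properties.

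In each construction, every coordinate of the cells' total output lies in the span of $O(\sqrt N)$ single-neuron features. We add these neurons, called *cancelers*, with output weights that make $h_\theta\equiv0$.

The *transverse space* of a cell is the span of the derivatives with respect to the $y$-components of its input weights.

**Lemma 5 (Assembly).** If every transverse space interpolates $M'$ points in the output coordinates of its cell, then $M(\theta)\ge\dim\Psi_\theta+M'$.

*Proof.* Choose $\dim\Psi_\theta$ points with $y=0$ that $\Psi_\theta$ interpolates. Choose $M'$ further points that work for all cells simultaneously. Match the targets at the first set using $\mathbb R^N\otimes\Psi_\theta$. The transverse spaces vanish there, and they can correct the values at the second set. ∎

For given $n\ge k$, fix $b_1,\dots,b_n\in\mathbb R^k$ such that any $k$ of them are independent. We will use the following observation.

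> **(★)** Let $y_1,\dots,y_T\in\mathbb R^{N'}$ be in general linear position. Let $I_1,\dots,I_T\subseteq\{1,\dots,n\}$, with each index in at most $N'$ of these sets. Then linear forms $\ell_1,\dots,\ell_n$ can be chosen to give arbitrary values $\ell_c(y_i)$ for all $i$ and $c\in I_i$.

Indeed, each $\ell_c$ is prescribed on at most $N'$ independent vectors.

**Lemma 6 (Cyclic windows).** Let $g_1,\dots,g_\nu$ be linearly independent analytic functions with a common zero. The span of the maps

$$
(p_1,\dots,p_n,y)\mapsto b_c\,g_\mu(p_c)\,\ell(y),\qquad c\le n,\ \mu\le\nu,
$$

interpolates $\nu n\lfloor N'/k\rfloor$ points.

*Proof.* List each of the $n$ cyclic shifts of $\{1,\dots,k\}$ in $\mathbb Z_n$ exactly $\lfloor N'/k\rfloor$ times. The resulting sets $I_i$ satisfy (★). Choose arguments $\pi_1,\dots,\pi_\nu$ such that the matrix $(g_\mu(\pi_\eta))$ is invertible.

For each $(i,\eta)$, take the point with $y=y_i$, with $p_c=\pi_\eta$ for $c\in I_i$, and with every other $p_c$ at the common zero. A general element of the span takes the value

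$$
\sum_{c\in I_i}\sum_\mu b_c\,g_\mu(\pi_\eta)\,\ell_{c\mu}(y_i)
$$

at that point. For fixed $i$, the map from the numbers $\ell_{c\mu}(y_i)$ to these $\nu$ vectors is a Kronecker product of two invertible matrices. By (★), applied for each $\mu$, all those numbers can be prescribed. ∎

### B.4 Rectifier Blocks

**Case $\rho=2n/k\ge2$.** Let $x=(s_1,\dots,s_n)$. For $\alpha=1,\dots,\lceil N/k\rceil$, cell $\alpha$ has $n$ pairs with gates $\alpha s_c$ and output weights $b_c$. Its output is linear in $x$, so the cancelers $\sigma(\pm s_c)$ suffice. The width is $\rho N+O(1)$.

The features $\phi(\alpha s_c)$ are independent by Lemma 1, so $\dim\Psi_\theta\ge nN/k$. The transverse space contains the maps $b_c\ell(y)$, which interpolate $N'$ points with $x=0$. It also contains the maps $b_c\phi'(\alpha s_c)\ell(y)$. These vanish at $x=0$ and interpolate $n\lfloor N'/k\rfloor$ further points by Lemma 6. Lemma 5 gives

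$$
M(\theta)\ge(\rho+1)N-O(1).
$$

**Case $\rho=2-\lambda^2$, with $\lambda\in(0,1)$ rational.** Write $2-\lambda=n/k$ and let $x=(s_0,s_1,\dots,s_n)$. Use two kinds of cells.

- Take $\lceil(1-\lambda)N\rceil$ cells with one output coordinate and one pair each, with distinct gates $\alpha s_0$, $\alpha=1,2,\dots$. As in the preceding case, each supplies an independent feature $\phi(\alpha s_0)$, and its transverse space interpolates $2N'$ points.
- Take $\lceil\lambda N/k\rceil$ cells with $k$ output coordinates and the $n$ neurons $b_c\sigma(s_c)$. By Lemma 6 with $g_1=\sigma'$, each transverse space interpolates $(2-\lambda)N-O(1)$ points.

The cancelers are $\sigma(\pm s_0),\sigma(s_1),\dots,\sigma(s_n)$. The width is

$$
2(1-\lambda)N+\lambda(2-\lambda)N+O(1)=\rho N+O(1).
$$

Lemma 5 gives

$$
M(\theta)\ge(1-\lambda)N+(2-\lambda)N-O(1)=\big(3-2\sqrt{2-\rho}\big)N-O(1).
$$

### B.5 Gated Blocks

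Let $n>k$ and $d=n-k$. Take a matrix whose columns form a basis of $\ker[b_1,\dots,b_n]$, and denote its rows by $\omega_c^\top$. Then

$$
\sum_c b_c\,\omega_c^\top=0. \tag{4}
$$

The vectors $\omega_c$ span $\mathbb R^d$. Each is nonzero, because $b_c$ lies in the span of the other columns.

Put $P=\lceil\sqrt{N/k}\rceil$. There are $P^2=N/k+O(\sqrt N)$ cells, indexed by $(\alpha,\beta)\in\{1,\dots,P\}^2$, each with $k$ output coordinates. This grid gives different cells different features while using only $O(\sqrt N)$ inputs and cancelers.

**Case $\rho=2n/k>2$.** Let $x$ consist of scalars $\tau_\alpha,s_c,t_c$ and vectors $\xi_\beta\in\mathbb R^d$. Cell $(\alpha,\beta)$ has $n$ pairs, with gates $\tau_\alpha+s_c$, values $\omega_c^\top\xi_\beta+t_c$ and output weights $b_c$. By (4), its output is

$$
\sum_c b_c\big(\tau_\alpha t_c+s_c\,\omega_c^\top\xi_\beta+s_ct_c\big).
$$

Only the $O(\sqrt N)$ monomials $\tau_\alpha t_c$, $s_c\xi_{\beta i}$ and $s_ct_c$ occur. We use a pair of cancelers for each, so the width is $\rho N+O(\sqrt N)$.

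The space $\Psi_\theta$ contains the $nP^2$ functions $\phi(\tau_\alpha+s_c)(\omega_c^\top\xi_\beta+t_c)$. For a fixed gate, the values are linearly independent over $\beta$. Lemma 1 therefore shows that these functions are independent modulo polynomials. The space also contains every product of a gate with its value. Subtracting the canceler monomials gives all $dP^2$ monomials $\tau_\alpha\xi_{\beta i}$. Hence

$$
\dim\Psi_\theta\ge(n+d)P^2\ge(\rho-1)N .
$$

Within a cell, the coordinates $(s_c,t_c)$ set all gates and values independently. By Lemma 2, Lemma 6 applies with the four functions $s$, $t$, $\phi(s)$ and $\phi'(s)t$. Each transverse space thus interpolates $4n\lfloor N'/k\rfloor=2\rho N-O(\sqrt N)$ points. Lemma 5 gives

$$
M(\theta)\ge(3\rho-1)N-O(\sqrt N).
$$

**Case $\rho=n/k\in(1,2)$.** We may take $n=2p$ even. Then $p<k<2p$ and $0<d<p$. Put $\epsilon_c=1$ for $c\le p$ and $\epsilon_c=-1$ for $c>p$. Let $x$ consist of scalars $\tau,t_c$ and vectors $\xi_\beta\in\mathbb R^d$. Cell $(\alpha,\beta)$ has the $n$ single neurons

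$$
b_c\,\sigma(\epsilon_c\alpha\tau)\,(\omega_c^\top\xi_\beta+t_c).
$$

By (4), its output is

$$
\tfrac12\alpha\tau\sum_c\epsilon_cb_c\,\omega_c^\top\xi_\beta+\sum_cb_c\,\sigma(\epsilon_c\alpha\tau)\,t_c .
$$

The $O(\sqrt N)$ cancelers $\sigma(\pm\tau)\xi_{\beta i}$ and $\sigma(\epsilon_c\alpha\tau)t_c$ suffice, so the width is $\rho N+O(\sqrt N)$. Subtracting canceler features from cell features shows that $\Psi_\theta$ contains every $\phi(\alpha\tau)\xi_{\beta i}$. By Lemma 1,

$$
\dim\Psi_\theta\ge dP^2\ge(\rho-1)N .
$$

It remains to show that each transverse space interpolates $2\rho N'-O(1)$ points.

Let $E_\pm=\operatorname{span}\{b_c:\epsilon_c=\pm1\}$. These spaces have dimension $p$ and sum $\mathbb R^k$, so $E_0=E_+\cap E_-$ has dimension $d$. Any $p-d$ columns from one half, together with all $p$ columns of the other half, form a basis of $\mathbb R^k$. Consequently, any $p-d$ columns from each half together form a basis of

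$$
\mathbb R^k/E_0=E_+/E_0\oplus E_-/E_0 .
$$

With $s=\alpha\tau$, the transverse space on the set $\xi_\beta=0$ consists of the maps

$$
\sigma(s)f_+(y)+\sigma(-s)f_-(y)+\sum_cb_c\,\sigma'(\epsilon_cs)\,t_c\,\ell_c(y), \tag{5}
$$

where $f_\pm:\mathbb R^{N'}\to E_\pm$ and the $\ell_c$ are arbitrary linear maps. Define

$$
\chi(s)=\sigma(s)\sigma(-1)-\sigma(-s)\sigma(1).
$$

This function vanishes at $0$ and $1$. It is not identically zero, because $\sigma(s)$ and $\sigma(-s)$ are linearly independent and $\sigma(\pm1)\ne0$. Choose $s_*$ with $\chi(s_*)\,\sigma'(s_*)\,\sigma'(-s_*)\ne0$.

After ignoring $O(1)$ coordinates of $y$, assume that $pk$ divides $N'$. Take three sets of points, with all their $y$-components in general linear position.

- **Set I** has $N'$ points with $s=1$ and $t=0$.
- **Set II** has $N'$ points with $s=s_*$. The vector $t$ is the indicator of a cyclic interval of length $p-d$ in each half of the indices. Each of the $p$ simultaneous shifts is used $N'/p$ times.
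- **Set III** has $2dN'/k$ points with $s=0$. The vector $t$ is the indicator of a cyclic interval of length $k$ in $\mathbb Z_{2p}$. Each of the $2p$ shifts is used $dN'/(pk)$ times.

Each index lies in the support of $t$ at exactly $(p-d)N'/p+dN'/p=N'$ points, so (★) applies. We match arbitrary targets in three steps.

1. Choose $f_\pm$ to match Set I. This is possible because $E_++E_-=\mathbb R^k$.
2. By (★), choose the $\ell_c$ to correct Set III exactly and Set II modulo $E_0$. At each of these points the active columns form a basis of $\mathbb R^k$ or of $\mathbb R^k/E_0$, respectively, and their coefficients $\sigma'(\epsilon_cs)$ are nonzero. Set I is unchanged because $t=0$ there.
3. For a linear map $f$ into $E_0$, add $\sigma(-1)f$ to $f_+$ and $-\sigma(1)f$ to $f_-$. This adds $\chi(s)f(y)$ to (5). Sets I and III are unchanged, and $f$ can be chosen to remove the remaining error on the $N'$ points of Set II.

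The number of points is $2N'+2dN'/k=2\rho N'$. Lemma 5 gives $M(\theta)\ge(3\rho-1)N-O(\sqrt N)$, which completes the proof of Theorem 1. ∎

## C Proof of the Tangent-Dimension Theorem

**Tanh blocks.** Lemma 3 gives $D^*\le Nr$, and a standard origin attains this value.

**Rectifier blocks.** Lemma 3 gives the upper bound. Let $n=\lfloor r/2\rfloor$ and $a=\min\{N,n-1\}$. Choose nonzero vectors $v_1,\dots,v_n$ of rank $a$ with $\sum_c c\,v_c=0$. Use $n$ pairs with gates $cz_1$ and output weights $v_c$. Their total output is zero.

By Lemmas 1 and 2, the maps $\mathbb R^N\phi(cz_1)$ and $v_c\phi'(cz_1)\ell$ give $2Nn$ dimensions that are independent modulo polynomials. The linear maps $\mathbb R^Nz_1$ and $v_c\ell$ give $aN+N-a$ more. This number is $N^2$ if $n>N$, and $Nn-(n-1)$ otherwise. If $r$ is odd, a neuron with gate $(n+1)z_1$ and zero output weight adds $N$ dimensions. Item 2 follows.

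**Gated blocks: the unavoidable cost.** Lemma 4 gives

$$
3Nr-D(\theta)\ge N\max\{\kappa,\ r-\kappa(\kappa+1)/2\}.
$$

Put $\kappa_0=\sqrt{2r}-3/2$, so that $\kappa_0(\kappa_0+3)/2\le r$. If $\kappa\ge\kappa_0$, the first entry of the maximum is at least $\kappa_0$. Otherwise the second entry is.

**Gated blocks: the construction.** Let $m\ge1$ be the largest integer with $2m(m+1)\le r$. If $2m>N$, then $N<\sqrt{2r}$, and the claimed bound follows from $3Nr<5r^{3/2}$.

Otherwise write $z=(s,t,y)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{N-2m}$. Let $\Lambda=I_m+\mathbf 1\mathbf 1^\top$, which is invertible and has no zero entries. Expanding the products gives

$$
\sum_{k=1}^m e_k(\Lambda s)_k(\Lambda t)_k-\sum_{i,j=1}^m v_{ij}\,s_it_j\equiv0,
\qquad
v_{ij}=\sum_{k=1}^m\Lambda_{ki}\Lambda_{kj}e_k .
$$

This identity has $n=m^2+m$ terms of the form $v(u^\top z)(w^\top z)$, with $u,v,w\ne0$. Rescale each $u$, and inversely its $v$, so that the gates are distinct up to sign. Implement each term by a pair, and set the unused neurons to zero. The result is an origin.

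For each pair, the non-polynomial maps in Lemma 2 span $3N-1$ dimensions. The maps with factor $\phi$ give $2N-1$, and those with factor $\phi'$ give $N$. By Lemma 1, these spaces are independent across pairs, modulo polynomials.

The tangent space also contains the quadratic maps

$$
\mathbb R^Ns_it_j,\qquad v_{ij}\,s_i\,y_l,\qquad v_{ij}\,t_j\,y_l .
$$

For fixed $i$, the vectors $v_{ij}$ are the columns of the invertible matrix $\operatorname{diag}(\Lambda e_i)\Lambda$, padded with zeros. The same holds for fixed $j$. The quadratic maps thus span $Nm^2+2m^2(N-2m)$ dimensions, and

$$
D(\theta)\ge(3N-1)n+3Nm^2-4m^3 .
$$

Maximality of $m$ gives $r\le2m^2+6m+3$. Using also $m\le\sqrt{r/2}$ and $r\ge4$, we obtain

$$
3Nr-D(\theta)\le15Nm+9N+n+4m^3\le16(N+r)\sqrt r. \qquad ∎
$$

## D Blocks with Biases

**Proposition 1.** Suppose the gates, values and output have trainable biases. The limits in item 2 of Theorem 1 are unchanged, and the limit for tanh remains $\rho$.

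*Proof.* Setting the biases to zero preserves every lower bound. If $\operatorname{rank}V<N$, the argument of B.1 gives $M(\theta)\le r+1$. A gated origin with $\operatorname{rank}V=N$ has $3Nr+O(N+r)$ parameters. Applying a common matrix to $V$ and the output bias still gives $N^2$ null directions. This settles the gated case.

For plain blocks we need a replacement for Lemma 1. Suppose the pairs $(u_c,\beta_c)$ are distinct up to sign, with $u_c\ne0$, and that $\sum_c a_c\phi(u_c^\top z+\beta_c)$ is affine. Restrict to a generic line through zero. By parity, we may assume that the arguments are $t_cs+\beta_c$, with $t_c>0$ and distinct pairs $(t_c,\beta_c)$. Differentiating twice and taking Fourier transforms gives

$$
\sum_c a_ct_c\,e^{\mathrm i\omega\beta_c/t_c}K(\omega/t_c)=0,
\qquad K=\widehat{\phi''}.
$$

As $\omega\to\infty$, $K(\omega)$ is asymptotic to a nonzero multiple of $\omega^2e^{-\omega^2/2}$ for GELU, $\omega^2e^{-\pi\omega}$ for SiLU, and $\omega^2e^{-\pi\omega/2}$ for tanh. If some $a_c\ne0$, divide by $K(\omega/t)$, where $t$ is the largest $t_c$ with $a_c\ne0$. A nontrivial exponential sum with distinct real frequencies would then tend to zero, which is impossible. Hence all $a_c$ vanish.

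Now repeat the proof of Lemma 3, grouping the neurons with $u_j\ne0$ by $(u_j,\beta_j)$. The relations (2) still hold. The only changes are that the constant function joins the feature space and that $\ell$ ranges over affine forms. The dimension bounds increase by $O(N+r)$. The right side of (3) is multiplied by at most $1+1/N$ and then increased by $1$. These changes do not affect the limits. ∎
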